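\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MR}{MAPF\textsubscript{R}}
\newcommand{\MQ}{MAPF\textsubscript{Q}}

\title{On the Completeness of Conflict-Based Search with Fixed Irrational Durations:\\ Near-Duplicate Cutoffs and a Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conflict-Based Search (CBS) may never terminate on an unsolvable multi-agent pathfinding (MAPF) instance. Remedies based on duplicate states need the number of joint states to be finite up to a shift in time, which can fail when action durations are incommensurable. We introduce the Near-Duplicate Cutoff (NDC), a stopping rule for continuous-time MAPF with finitely many actions, waits included, of fixed real duration. In exact arithmetic, CBS+NDC solves every solvable instance optimally. It rejects every unsolvable instance, except possibly those which both have \emph{drift dimension} at least two and admit plans with arbitrarily small overlaps. In particular, it is complete for rational durations, and for any number of agents when each agent's durations are rational multiples of its own real time unit. The main tool shortens any solution at the price of overlaps of depth below $\varepsilon$. For a fixed number of agents and fixed algebraic durations, the resulting cost is polynomial in the graph size, the top speed and $1/\varepsilon$. The dimension threshold is sharp: for $k$ agents with piecewise-linear motions whose durations have rank at most $\rho$ over $\Q$, a complete exact-arithmetic algorithm exists if and only if $(k-1)(\rho-1)\le 1$.
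\end{abstract}

\section{Introduction}

In multi-agent pathfinding (MAPF)~\cite{stern}, several agents must travel from their starts to their goals without their bodies overlapping. Classic MAPF gives every action unit duration. In continuous-time MAPF, or \MR~\cite{walker18}, durations are real numbers. Irrational durations arise in the simplest geometric settings: at unit speed, the moves of an 8-neighbor grid take time $1$ and $\sqrt2$.

Conflict-Based Search (CBS)~\cite{cbs} is a widely used optimal solver, but on its own it does not generally detect that an instance is unsolvable. Walker and Sturtevant~\cite{trdp} proposed temporally-relative duplicate pruning (TRDP), which removes plans that repeat a joint state up to a shift in time. Their main theorem states that CBS+TRDP is optimal and complete for classic MAPF and for \MQ, the case of rational durations. They note that no complete algorithm is known for general \MR. With irrational durations, the relative timing of the agents can drift forever without repeating.

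The near-duplicate cutoff (NDC) extends optimality and completeness to irrational durations in the same model, where every action, including a wait, has a fixed duration. It keeps the single-agent low level and binary splits of CBS and runs no second solver. We measure irrationality by an integer $D$, the \emph{drift dimension}, which is $0$ for \MQ. Theorem~\ref{thm:main} shows that, in exact arithmetic, CBS+NDC is optimal and complete on all instances with $D\le1$. It is also optimal and complete for every larger $D$, apart from \emph{critical} instances, which are unsolvable but have plans with arbitrarily small overlaps. Theorem~\ref{thm:dich} shows that no exact-arithmetic algorithm is complete for all instances with $D=2$. It also determines exactly which combinations of agent count and duration rank allow completeness.

\section{Problem Definition}

There are $k\ge2$ agents. Agent $i$ has a finite directed multigraph $G_i$ with at least one edge, a start vertex and a goal vertex. Usually all $G_i$ are the same graph. Vertices have coordinates in the plane. Each edge $e$ is an \emph{action}, with a duration $w(e)>0$ and a continuous piecewise-linear motion from its tail to its head. A \emph{wait} is a stationary self-loop. Each agent is a disc or polygon which translates with its reference point.

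A \emph{path} is a walk from start to goal, executed without pauses from time $0$, after which the agent stays at its goal. A \emph{plan} $\Pi$ has one path per agent. Its cost is the sum (flowtime) or the maximum (makespan) of the path durations; our results hold for both.

Two agents \emph{overlap} if their interiors meet, so touching is allowed. The \emph{depth} of an overlap is the length of the shortest translation of one agent that removes it, and is $0$ if there is no overlap. Depth is a $1$-Lipschitz function of relative position. The depth of a plan is the maximum over all pairs of agents and all times. A \emph{solution} is a plan of depth $0$.

Algorithms use \emph{exact arithmetic}. Starting from the input and rational constants, they may perform field operations and comparisons, take real roots of polynomials, and compute the lattice of integer linear relations among finitely many numbers. On algebraic inputs, a Turing machine can carry out all of these. Depth tests and collision intervals are computable by Tarski's quantifier elimination~\cite{tarski}. Our algorithm needs integer relations only to compute $D$ and the bound of Lemma~\ref{lem:one}.

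\section{Background and Motivation}

An algorithm is \emph{complete} on a class of instances if it meets two requirements:
\begin{enumerate}
\item It returns a solution for each solvable instance.
\item It halts and reports failure for each unsolvable instance.
\end{enumerate}
The second is the difficult one for CBS. Yehoshua, Felner and Stern~\cite{cbsstar} recently met it for classic MAPF with CBS*, which merges agents and searches their finite joint space. They also gave a classic instance on which CBS+TRDP without bypassing has an infinite branch, under admissible conflict selection and tie-breaking. We therefore use the temporally-relative states of~\cite{trdp}, but do not rely on its termination theorem.

Other continuous-time work allows waits of arbitrary length, a model that we do not treat. There, OC-CBS~\cite{occbs} is optimal and meets the first requirement, with guarantees stated for finite precision. LSRP*-LA~\cite{lsrp} is complete when each action is also taken to occupy its whole swept area for its whole duration.

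With fixed durations, an agent cannot correct a small timing error by a small wait. Suppose two agents circle loops of durations $1$ and $1+\delta$, and can leave only when they are about half a lap out of phase. For small $\delta$, each lap nearly repeats the previous one, yet about $1/(2\delta)$ laps are needed. Rounding $\delta$ to $0$ destroys the solution, and so does pruning states that are merely close to earlier ones. A correct stopping rule has to account for accumulated drift.

\section{Completeness of CBS}

CBS can be made complete by stopping it at a computable upper bound on the size of an optimal solution~\cite{trdp}. For classic MAPF on undirected graphs, pebble motion theory supplies a cubic bound~\cite{kms}. For \MQ, one can count temporally-relative states. We give two bounds that remain valid when there are infinitely many such states. They depend on the following two parameters.

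\begin{definition}
\textbf{Drift dimension:} \normalfont Let $\Gamma_i\subset\R$ be the $\Q$-linear span of the durations in $G_i$. The \emph{rank} of the instance is $\rho=\dim(\Gamma_1+\dots+\Gamma_k)$. Its \emph{drift dimension} is
\[
D=\sum_i\dim\Gamma_i-\dim\bigcap_i\Gamma_i-(k-1).
\]
\end{definition}

Table~\ref{tab:dim} gives examples. The second row includes a unit grid on which each agent has its own real step time.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Durations, including waits & Agents & $D$\\
\midrule
Rational (\MQ) & any & $0$\\
Rational multiples of a real $\tau_i$ for agent $i$ & any & $\le1$\\
In $\Q+\Q\alpha$ for one agent, rational for the others & any & $\le1$\\
In $\Q+\Q\alpha$, as on 8-neighbor grids with unit waits & $2$ & $\le1$\\
Any set of rank $\rho$ & $k$ & $\le(k-1)(\rho-1)$\\
\bottomrule
\end{tabular}
\caption{Drift dimension of some classes of instances.}
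\label{tab:dim}
\end{table}

\begin{definition}
\textbf{Margin:} \normalfont The \emph{margin} $\mu$ of an instance is the infimum of the depths of its plans, or $\infty$ if it has no plan. An instance is \emph{critical} if it is unsolvable and $\mu=0$.
\end{definition}

For discs of a common radius $r$, at most one value of $r$ is critical once the graphs, starts and goals are fixed. To see this, let $s$ be the supremum over plans of the least distance between two centers. The instance is solvable if $2r<s$, and $\mu=2r-s>0$ if $2r>s$.

\section{Mechanics of Near-Duplicate Detection}

Give each agent two extra stationary actions. The \emph{initial} action has duration $0$, takes place at the start and follows no action. The \emph{parking} action may follow any action that ends at the goal, and can be followed only by itself. Its duration is that of some edge of $G_i$. We regard each path as ending in endless parking actions, which cost nothing. Let $n$ be the largest number of actions of an agent, counting these two. Let $W$ and $\nu$ be the least positive integers bounding all durations and all speeds, respectively. Put $d=k-1$, and let $\|\cdot\|$ be the maximum norm on $\R^d$.

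A \emph{state} $(q,x)$ consists of a tuple $q=(e_1,\dots,e_k)$ of current actions and the vector
\[
x=(t_1-t_k,\dots,t_d-t_k),
\]
where $t_i$ is the time at which $e_i$ ends. A \emph{step} replaces one $e_i$ by an action $f$ that may follow it, and adds $w(f)$ to $t_i$. This translates $x$ by a vector from a finite set $A$, of norm at most $W$. Which steps are available depends only on $q$. A \emph{walk} is a sequence of states joined by steps. A \emph{run} is a walk from the state with all initial actions and $x=0$ to a state in which all agents are parked.

A state is \emph{safe} if the intervals $[t_i-w(e_i),t_i]$ have a common point, and no two agents overlap while both are performing their current actions. Safe states have $\|x\|\le W$. A state $(q,x)$ is \emph{$\delta$-safe} if $(q,\tilde x)$ is safe for some $\tilde x$ with $\|x-\tilde x\|\le\delta$. A walk is safe or $\delta$-safe if all its states are.

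Along a run, $x$ lies in the group $\Lambda$ generated by $A$, which spans $\R^d$. The rational span of $\Lambda$ is the image of $\Gamma_1\times\dots\times\Gamma_k$ under the map $t\mapsto x$, whose kernel is the diagonal copy of $\bigcap_i\Gamma_i$. Thus $\Lambda$ has rank $d+D$. This rank lies between $d$ and $d\rho$, so
\begin{equation}\label{eq:D}
0\le D\le(k-1)(\rho-1).
\end{equation}

Now fix a tolerance $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ and set
\[
\eta=\frac{\varepsilon}{\nu(8k)^k},\qquad N=n^k(4W/\eta)^d .
\]
Partition $\R^d$ into the half-open cubes of the grid $\eta\Z^d$. The \emph{label} of $(q,x)$ consists of $q$ and the cube containing $x$. Safe states have at most $N$ labels. In a safe walk $\sigma$ with states $(q_a,x_a)$, an ordered pair of indices $(a,b)$ is a \emph{near-duplicate} if the two states have the same label. We allow $a=b$ and both orders. The \emph{drift} of the pair is $x_a-x_b$, which has norm at most $\eta$. Let $V(\sigma)$ be the real span of all drifts in $\sigma$. The duplicates of TRDP correspond to zero drift.

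Let $A_N$ be the finite set of sums of at most $N$ vectors from $A$. Let $\Delta$ be the minimum of $1$ and the absolute values of all nonzero minors of matrices with columns in $A_N$. Let $\kappa$ be the least positive integer with
\[
\gamma:=\frac{\eta}{\kappa}\le\frac{\Delta}{(N+1)(dNW)^d}.
\]
The grid $\gamma\Z^d$ defines \emph{fine labels}, which refine labels. Safe states have at most $N'=N\kappa^d$ of them. The \emph{near-duplicate cutoff} is
\[
U(\varepsilon)=WN(8N')^d .
\]
It depends only on $k$, $n$, $\nu$, $\varepsilon$ and the durations.

\section{The Near-Duplicate Cutoff in CBS}

We first fix a version of CBS, and then describe the two lines that NDC adds to it in Algorithm~\ref{alg:ndc}.

\subsection{CBS}

A \emph{constraint} $\langle i,e,t\rangle$ forbids agent $i$ to start action $e$, possibly a parking action, at time $t$. Each node of the constraint tree (CT) holds a set of constraints and a plan made of cheapest paths that obey them. The low-level search for such a path is finite. Indeed, if $t$ is the last constrained time and some path obeys the constraints, then one of duration at most $t+(n+1)W$ does.

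A \emph{conflict} is a pair of timed actions during which two agents overlap. Its depth is the largest depth of their overlap during those actions. CBS splits a node on a conflict by creating two children, each forbidding one of the two timed actions.

\subsection{CBS+NDC}

CBS+NDC maintains a tolerance $\varepsilon$ and splits only on conflicts of depth at least $\varepsilon$. When a plan has conflicts but none this deep, line~\ref{l:halve} lowers the tolerance. As a result, the CT preserves every plan of depth below $\varepsilon$, whether or not it is a solution. Line~\ref{l:cut} stops the search once all of these plans are known to be too expensive. The number $U_0$ is given by Lemma~\ref{lem:one} if $D\le1$, and is $\infty$ otherwise.

\begin{algorithm}[h]
\caption{CBS+NDC Algorithm}
\label{alg:ndc}
\begin{algorithmic}[1]
\State $\varepsilon\gets1$; put the root in $OPEN$ if every agent has a path
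\While{$OPEN\ne\emptyset$}
\State Remove a node of least cost from $OPEN$; let $\Pi$ be its plan
\State \textbf{if} $\operatorname{depth}(\Pi)=0$ \textbf{then return} $\Pi$
\State \textbf{while} $\operatorname{depth}(\Pi)<\varepsilon$ \textbf{do} $\varepsilon\gets\varepsilon/2$ \label{l:halve}
\State \textbf{if} $\operatorname{cost}(\Pi)>\min\{U(\varepsilon),U_0\}$ \textbf{then return} ``No solution'' \label{l:cut}
\State Split on any conflict of $\Pi$ of depth at least $\varepsilon$
\State Replan in each child, and add the child to $OPEN$ if a path is found
\EndWhile
\State \textbf{return} ``No solution''
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

The analysis has four parts. First, we relate runs to plans. Second, we show that near-duplicates allow any safe run to be shortened with little loss of safety. Third, we show that no loss is needed when $D\le1$. Finally, we deduce optimality and termination.

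\begin{lemma}\label{lem:run}
A solvable instance has a safe run. A $\delta$-safe run with at most $\ell$ steps gives a plan of cost at most $W\ell$ and depth at most $8\nu\delta$.
\end{lemma}
\begin{proof}
Given a solution, repeatedly advance an agent with least $t_i$ along its path. All current intervals then contain the old value of $t_i$, so every state is safe. Eventually all agents are parked.

Conversely, the actions of a run form a plan, and each step adds at most $W$ to its cost. A $\delta$-safe state can be made safe by shifting each current action by at most $\delta$ in time. Fix agents $i,j$ and a time $\tau>0$; time $0$ follows by continuity.

Suppose some state has $t_i,t_j\ge\tau$, and take the first such state. The step into it advanced one of these agents, say $i$, so the interval of $e_i$ contains $\tau$. The previous state is $\delta$-safe and has $t_i<\tau$, so $e_j$ starts before $\tau+2\delta$. After the present state is shifted to a safe one, the two intervals intersect and both are within $3\delta$ of $\tau$. They therefore share an instant within $3\delta$ of $\tau$, at which the shifted agents do not overlap. In the plan, each agent occupies that position within time $4\delta$ of $\tau$. The depth at $\tau$ is thus at most $8\nu\delta$.

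Otherwise the last state has, say, $t_i<\tau$. Then $i$ is at its goal at time $\tau$, and $j$ is at its goal by time $\tau+2\delta$. The agents do not overlap at their goals, because the last state is $\delta$-safe. The depth at $\tau$ is at most $2\nu\delta$.
\end{proof}

We use the following \emph{skipping procedure} on a finite labeled sequence. Start at the first element. In each \emph{round}, advance to the next element and then skip to the last element that has the same label as it. Stop on reaching the end. The rounds end on distinct labels, so there are at most as many rounds as labels.

Each skip introduces a timing error. We will cancel this error on average, by deleting or repeating the segment between two near-duplicates. The next lemma shows which errors can be canceled in this way.

\begin{lemma}\label{lem:flex}
If $\sigma$ is a safe walk, every $u\in V(\sigma)$ with $\|u\|\le\gamma$ is a convex combination of drifts of $\sigma$.
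\end{lemma}
\begin{proof}
Take a near-duplicate with $a<b$, and apply the skipping procedure to states $a,\dots,b$. This writes $x_b-x_a$ as a vector $c\in A_N$ plus at most $N$ drifts of pairs whose indices are closer together. Since the set of drifts is symmetric, $c$ is a sum of at most $N+1$ drifts. By induction on $b-a$, the vectors $c$ obtained in this way span $V(\sigma)$.

Choose a basis $c_1,\dots,c_j$ among them and write $u=\sum_i\alpha_ic_i$. Cramer's rule, applied to a nonzero $j\times j$ minor, gives
\[
\sum_i|\alpha_i|\le\frac{d\cdot d!\,(NW)^{d-1}\|u\|}{\Delta}\le\frac{(dNW)^d\gamma}{\Delta}\le\frac1{N+1}.
\]
So $u$ is a linear combination of drifts whose coefficients have absolute sum at most $1$. The set of drifts is symmetric and contains $0$, which proves the claim.
\end{proof}

\begin{definition}
\textbf{Bridge:} \normalfont Let $S$ and $S'=(q',x')$ be safe states. An \emph{$(\ell,\delta)$-bridge} from $S$ to $S'$ is a probability distribution on $\delta$-safe walks that start at $S$ and have at most $\ell$ steps. Each walk must end at a state $(q',x'+y)$ with $\|y\|\le\delta$, and the \emph{error} $y$ must have mean $0$.
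\end{definition}

Bridges can be joined with a loss of safety that does not depend on their number. The proof is the vector selection argument of B\'ar\'any and Grinberg~\cite{bg}, with a final random choice that preserves the mean.

\begin{lemma}\label{lem:join}
If there is an $(\ell,\delta)$-bridge from $S_{t-1}$ to $S_t$ for $t=1,\dots,T$, then there is a $(T\ell,(2d+1)\delta)$-bridge from $S_0$ to $S_T$.
\end{lemma}
\begin{proof}
Let $Y_t$ be the finite set of errors of bridge $t$. For $p=1,\dots,T$ we choose distributions $\lambda^p_1,\dots,\lambda^p_p$ on $Y_1,\dots,Y_p$. We require that their means sum to $0$, and that $\lambda^p_t$ is supported within the support of $\lambda^{p-1}_t$ for $t<p$. The admissible choices form a polytope, defined on the permitted coordinates by nonnegativity and $p+d$ linear equations. It is nonempty, since we may append the error distribution of bridge $p$ to the previous choice. Choose a vertex. It has at most $p+d$ positive coordinates, so all but at most $d$ of the $\lambda^p_t$ are point masses.

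Draw $y_t$ from $\lambda^T_t$, take a walk of bridge $t$ with that error, and perform the steps of these walks in order. For $t\le p$, the vector $y_t$ lies in the support of $\lambda^p_t$. Hence
\[
\sum_{t\le p}y_t=\sum_{t\le p}\bigl(y_t-\operatorname{mean}\lambda^p_t\bigr)
\]
has at most $d$ nonzero terms on the right, and has norm at most $2d\delta$. Each chosen walk is therefore translated by at most $2d\delta$. The final error $\sum_t y_t$ has norm at most $2d\delta$ and mean $0$.
\end{proof}

We now shorten walks by induction on $\dim V(\sigma)$. The dimension of the span of cycle effects plays a similar role for vector addition systems~\cite{ls}. The base case is the loop removal behind TRDP.

\begin{lemma}\label{lem:short}
If $\sigma$ is a safe walk with $\dim V(\sigma)\le j$, then there is an $\bigl(N(8N')^j,(8k)^j\eta\bigr)$-bridge from its first state to its last.
\end{lemma}
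\begin{proof}
If $j=0$, states of $\sigma$ with equal labels are equal. The skipping procedure gives a safe walk with the same ends and at most $N$ steps.

Let $j\ge1$, and let $(\ell,\delta)$ be the parameters for $j-1$, so that $\gamma\le\eta\le\delta$. We may assume $\dim V(\sigma)=j$. Working from the start, cut $\sigma$ into consecutive \emph{pieces}, each a shortest sub-walk $\pi$ with $V(\pi)=V(\sigma)$. What remains is a possibly empty tail whose drift space is smaller. By induction, the tail has an $(\ell,\delta)$-bridge. A piece without its last step also has a smaller drift space. So every sub-walk of a piece has an $(\ell+1,\delta)$-bridge, obtained by induction and by appending that last step if necessary.

Apply the skipping procedure, with fine labels, to the sequence of endpoints of the pieces. There are at most $N'$ rounds. A round traverses a piece $\pi$, from a state $S$ to a state $(q,x)$, and then skips to a state $(q,x+u)$ with $\|u\|\le\gamma$. The vector $u$ is a drift of $\sigma$, so $u\in V(\sigma)=V(\pi)$.

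We build a bridge from $S$ to $(q,x+u)$. By Lemma~\ref{lem:flex}, there is a random near-duplicate $(a,b)$ of $\pi$ whose drift has mean $u$. Follow an $(\ell+1,\delta)$-bridge from $S$ to state $a$, with error $y_1$. Then perform the steps of an $(\ell+1,\delta)$-bridge from state $b$ to $(q,x)$, with error $y_2$. This is possible because $q_a=q_b$. The second part is translated by $x_a-x_b+y_1$, so the whole walk is $(2\delta+\eta)$-safe. Its error relative to $(q,x+u)$ is
\[
(x_a-x_b-u)+y_1+y_2 ,
\]
which has mean $0$ and norm at most $4\delta$. The round therefore has a $(4\ell,4\delta)$-bridge.

Together with the tail, this gives a chain of at most $2N'$ such bridges from the first state of $\sigma$ to the last. Lemma~\ref{lem:join} joins them into an $(8N'\ell,4(2d+1)\delta)$-bridge, and $4(2d+1)\le8k$.
\end{proof}

\begin{corollary}\label{cor:cut}
A solvable instance has a plan of depth less than $\varepsilon$ and cost at most $U(\varepsilon)$.

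Suppose also that the durations lie in a number field of degree $g$, and that for some positive integers $s\le h$, every $s\,w(e)$ is an algebraic integer whose conjugates have modulus at most $h$. Then $U(\varepsilon)\le(knh\nu/\varepsilon)^{O(gk^5)}$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:short} with $j=d$ to a safe run, and take any walk of the bridge. By Lemma~\ref{lem:run}, its plan has cost at most $U(\varepsilon)$ and depth at most $8\nu(8k)^d\eta=\varepsilon/k$.

For the second claim, take a nonzero $j\times j$ minor from the definition of $\Delta$ and multiply it by $s^j$. The result is an algebraic integer whose conjugates have modulus at most $(dNh)^d$, and whose norm has absolute value at least $1$. Hence $\Delta\ge(dNh)^{-dg}$. Since $W\le h$, we get $\kappa\le(Nh)^{O(gk)}$ and $U(\varepsilon)\le(Nh)^{O(gk^3)}$. Finally, $N\le(knh\nu/\varepsilon)^{O(k^2)}$.
\end{proof}

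Next, we obtain a bound with no tolerance for $D\le1$. When $D=1$, the safe states can be arranged in a single sequence of bounded layers whose local patterns recur. The last part of the proof adapts a pumping argument for automata on almost periodic sequences; see Muchnik, Semenov and Ushakov~\cite{msu}.

\begin{lemma}\label{lem:one}
If $D\le1$, one can compute a number $U_0$ such that the instance, if solvable, has a solution of cost at most $U_0$.
\end{lemma}
\begin{proof}
If $D=0$, then $\Lambda$ is a lattice. A shortest safe run repeats no state, so Lemma~\ref{lem:run} allows $U_0=Wn^k\,|\Lambda\cap[-W,W]^d|$. Now let $D=1$.

\emph{Layers.} Take a $\Z$-basis of $\Lambda$, and use $d$ of its members that are independent over $\R$ as a coordinate basis. Then there is a vector $\theta$ such that each $x\in\Lambda$ is uniquely $s\theta+z$ with $s\in\Z$ and $z\in\Z^d$. Let the integer $B\ge1$ bound $|s|$ over $A$. Put $\omega=B\theta$, and let $\xi_p\in[0,1)^d$ be the fractional part of $p\omega$. The \emph{level} of $x$ is $\lfloor|s|/B\rfloor$, and a step changes it by at most $1$. Safe states are bounded, so there is a computable finite set $Y\ni0$, independent of $p$, such that every safe state of level $p$ has $x=\pm\xi_p+y$ with $y\in Y$.

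Form a graph whose layer $p\ge0$ has a node named $(q,\pm,y)$ whenever $y\in Y$ and $(q,\pm\xi_p+y)$ is safe. There are at most $M=2n^k|Y|$ names. Put an arc between nodes in equal or adjacent layers whenever a step joins their states. The source is the node of the initial state in layer $0$ with sign $+$ and $y=0$. Add a sink, with an arc from each node in which all agents are parked. Every safe run gives a path from source to sink, and every such path gives a safe run. Let the letter $u_p$ record, in terms of names, the subgraph on layers $p$ and $p+1$.

\emph{Recurrence.} For each $m\ge0$ we compute an integer $R(m)\ge1$ with this property: if $p\ge R(m)$, the word $u_p\cdots u_{p+m-1}$ also starts at a position in $[p-R(m),p)$.

The time offsets at which two actions conflict form a semialgebraic subset of $\R$, and so a finite union of intervals. For fixed $q$, safety is therefore a Boolean combination of linear inequalities in $x$. Also, $\xi_{p+r}-\xi_p-r\omega$ is an integer vector determined by comparing coordinates of $\xi_p$ with constants. Thus the word is determined by the signs at $\xi_p$ of a computable finite family $F$ of affine functions. Include the coordinate functions in $F$.

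Let $C=\{c\in\Z^d:c\cdot\omega\in\Z\}$ and $E=C^\perp$, and let
\[
X=\{x\in[0,1)^d:c\cdot x\in\Z\text{ for all }c\in C\},
\]
viewed as a compact subgroup of the torus $\R^d/\Z^d$. Near each of its points, $X$ is a translate of $E$. By Kronecker's theorem, the points $\xi_p$ with $p\ge1$ are dense in $X$.

Call $f\in F$ \emph{moving} if its linear part $f_0$ is nonzero on $E$. We claim that a moving $f$ vanishes at $\xi_p$ for only finitely many $p$, which can be listed. Put $\phi(p,z)=p\omega-z$. The integer solutions of $f(\phi(p,z))=0$, if any, form a computable coset of the group
\[
Z=\{(p,z)\in\Z^{1+d}:f_0(\phi(p,z))=0\}.
\]
Suppose the real span of $Z$ contained $(1,\omega)$, which spans the kernel of $\phi$. Every integer vector $(c_0,c)$ orthogonal to $Z$ would then have $c\in C$. The span of $Z$ is a rational subspace, so it would contain $\{0\}\times E$, and $f_0$ would vanish on $E$. This is false, so $\phi$ is injective on the span of $Z$. Only a computably bounded part of the coset is therefore mapped into $[0,1)^d$, proving the claim. Let $p^*$ exceed all the listed values of $p$.

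Consider a sign pattern in which no moving function vanishes, and let $O\subseteq X$ be the set of points with this pattern. A small displacement along $E$ keeps a point of $O$ inside $[0,1)^d$ and preserves its signs, so $O$ is open in $X$. If $O$ is nonempty, density and compactness give an $r$ such that $O+\omega,\dots,O+r\omega$ cover $X$. Nonemptiness and covering are decidable statements about linear inequalities, so $r$ can be found. If $\xi_p\in O$ and $p\ge r$, then one of $\xi_{p-1},\dots,\xi_{p-r}$ lies in $O$. Take $R(m)$ to be the maximum of $1$, $p^*$ and these numbers $r$.

\emph{Pumping.} The \emph{summary} at $p$ is the reachability relation among the source, the sink and the named nodes of layer $p$, using no layer above $p$. There are at most $K=2^{(M+2)^2}$ summaries. The summary at $p$ and the letter $u_p$ determine the summary at $p+1$. Define $m_0=0$ and $m_{i+1}=m_i+R(m_i)$.

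Suppose the instance is solvable, and let $P$ be the first position whose summary joins the source to the sink. Assume $P\ge m_K$. We choose positions $P=p_0>p_1>\dots>p_K\ge0$ with $P-p_i\le m_i$. Given $p_i$ with $i<K$, we have $p_i\ge m_K-m_i\ge R(m_i)$. So the word $v_i=u_{p_i}\cdots u_{P-1}$ also starts at some $p_{i+1}\in[p_i-R(m_i),p_i)$. Each $v_i$ is a prefix of all later $v_j$. Two positions $p_i$ and $p_j$ with $i<j$ have the same summary. Reading $v_i$ from both shows that the summary at $P$ already occurs at $p_j+P-p_i<P$, a contradiction.

Hence $P<m_K$, and a shortest path within layers $0,\dots,P$ gives a safe run with at most $Mm_K$ steps. By Lemma~\ref{lem:run} we may take $U_0=WMm_K$.
\end{proof}

Corollary~\ref{cor:cut} and Lemma~\ref{lem:one} now give the main theorem.

\begin{thm}\label{thm:main}
For any number of agents and any fixed real durations, CBS+NDC in exact arithmetic returns an optimal solution on every solvable instance. It returns ``No solution'' on every unsolvable instance with $D\le1$ or $\mu>0$. Thus it is optimal and complete except possibly on critical instances with $D\ge2$.
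\end{thm}
\begin{proof}
At the top of the loop, every plan of depth less than $\varepsilon$ obeys the constraints of some node in $OPEN$. This holds at the root and is preserved when $\varepsilon$ decreases. It is preserved by a split, since a plan containing both forbidden actions has depth at least $\varepsilon$. Consequently, the plan $\Pi$ removed from $OPEN$ costs no more than any plan of depth less than $\varepsilon$.

Only finitely many plans have cost below a given bound. The plans along a CT branch are distinct, because each split excludes the parent's plan, and their costs do not decrease. The CT is binary, so only finitely many of its nodes have cost below a given bound. Hence the algorithm halts whenever the costs of the split nodes are bounded.

Suppose the instance is solvable. An optimal solution has depth $0$, so $OPEN$ is never empty at the top of the loop, and $\operatorname{cost}(\Pi)$ never exceeds the optimum. By Corollary~\ref{cor:cut} and Lemma~\ref{lem:one}, $\operatorname{cost}(\Pi)\le\min\{U(\varepsilon),U_0\}$, so line~\ref{l:cut} never stops the search. The algorithm halts with an optimal solution.

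Suppose the instance is unsolvable. If $D\le1$, every split node costs at most $U_0$. If $\mu>0$, then $\varepsilon\ge\min\{1,\mu/2\}$ throughout, so only finitely many cutoffs $U(\varepsilon)$ are used. In both cases the algorithm halts, and it can only return ``No solution''.
\end{proof}

\section{Limits of Completeness}

We now show that completeness is impossible at $D=2$, both for three agents with rank two and for two agents with rank three. The relative times of the agents will serve as registers.

A \emph{program} has finitely many locations, including an initial and an accepting one, and $m\in\{1,2\}$ real registers $x_i$, initially $0$. It has finitely many instructions. Instruction $j$ leads from one location to another, requires $x_i\in[l_{ij},u_{ij}]\subseteq[-1,1]$ for each $i$, and then adds $a_{ij}\in[-1,1]$ to $x_i$. The program \emph{accepts} if some execution reaches the accepting location.

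\begin{lemma}\label{lem:prog}
From a program with $m$ registers one can construct an instance with $m+1$ equal discs on a common graph which is solvable if and only if the program accepts. Its durations are an integer $L$ and the numbers $L+a_{ij}$, and every vertex has a wait action.
\end{lemma}
\begin{proof}
Number the agents $0,\dots,m$ and give them diameter $1$. Their \emph{home} abscissas are $s_0=0$, $s_1=1$ and $s_2=-1$. Each agent has its own copy of the locations, placed at its home abscissa at distinct heights in $[0,\frac12]$. Its start and goal are the copies of the initial and accepting locations. The graph is the disjoint union of these copies.

For registers $i$ and instructions $j$, choose distinct positive multiples $c_i$ and $c_{ij}$ of $20$, and let $L$ be their maximum plus $20$. Every vertex has a wait of duration $L$. Instruction $j$ becomes an action of duration $L$ for agent $0$, and of duration $L+a_{ij}$ for agent $i\ge1$. The agent moves vertically to height $0$ in the first time unit, and vertically to the target vertex in the last. In between, it stays at home except for \emph{bumps}. A bump with direction $\pm1$ and plateau $I$ is a horizontal displacement $\pm\max\{0,1-\operatorname{dist}(t,I)\}$, where $t$ is measured from the start of the action. For each register $i$, the actions for instruction $j$ contain these bumps:
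\begin{enumerate}
\item In direction $s_i$, agent $0$ has plateau $\{c_{ij}\}$ and agent $i$ has plateau $[c_{ij}-u_{ij},c_{ij}-l_{ij}]$.
\item In direction $-s_i$, agent $i$ has plateau $\{c_i\}$, agent $0$ has plateau $[c_i-2,c_i+2]$, and the third agent, if present, has plateau $[c_i-4,c_i+4]$.
\end{enumerate}

Regard an agent that has finished as repeating its wait. Consider the $r$-th actions of all agents. Let $x_i$ be the start time of agent $i$ minus that of agent $0$, and suppose $|x_i|\le2$. Then bumps around different multiples of $20$ are disjoint in time. They also avoid the first and last time unit of every action.

If all agents wait, there is no overlap and the $x_i$ are unchanged. If agent $0$ waits and agent $i$ does not, the second bump brings their centers within $\frac12$. Suppose agent $0$ executes instruction $j$. At its time $c_{ij}$ it is at $(s_i,0)$. Agent $i$ avoids it only by being on the plateau of the first bump. This means that agent $i$ also executes $j$ and that $x_i\in[l_{ij},u_{ij}]$.

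Conversely, suppose all agents execute $j$ and all its tests hold. On the common time axis, the plateaus in each group of bumps are then nested in the order listed. Horizontal separations stay at least $1$, so there is no overlap. The new offsets are $x_i+a_{ij}\in[-2,2]$. By induction on $r$, solutions are exactly the accepting executions with joint waits inserted.
\end{proof}

With two registers we can store two counters as irrational rotations, an idea used by Miller~\cite{miller} for timed automata.

\begin{lemma}\label{lem:three}
Solvability is undecidable for three agents when all input numbers lie in $\Q(\sqrt2)$.
\end{lemma}
\begin{proof}
Conway~\cite{conway} proved the following problem undecidable: given a map $g$ on the positive integers such that $g(y)/y$ is periodic, and given $y_0$, decide whether some iterate of $g$ takes $y_0$ to $1$. Let $p$ be the period.

Represent integer counters $z_1,z_2$ by registers $x_i\equiv z_i\sqrt2\pmod1$. To add an integer $s$ to $z_i$, offer a choice between adding $\{s\sqrt2\}$ and adding $\{s\sqrt2\}-1$, where braces denote the fractional part. To test $z_i=0$, require $x_i\in[0,0]$. All other required intervals are $[0,1]$. A passed zero test is correct because $\sqrt2$ is irrational. The choices that keep $x_i=\{z_i\sqrt2\}$ pass every true zero test.

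The program sets $(z_1,z_2)=(y_0,0)$ and repeats the following. It guesses $r\in\{1,\dots,p\}$ and adds $(-r,g(r))$. It adds $(-p,g(r+p)-g(r))$ any number of times and tests $z_1=0$. It then adds $(1,-1)$ any number of times and tests $z_2=0$. Since $g$ is linear on each residue class, the successful choices take $(y,0)$ exactly to $(g(y),0)$. Between repetitions, the program may instead subtract $1$ from $z_1$, test $z_1=0$ and accept. Lemma~\ref{lem:prog} completes the reduction.
\end{proof}

With one register we use an interval translation map. Let $\alpha\in(0,1)$ be the root of the irreducible polynomial $t^3-t^2-3t+1$. Define $T:[0,1)\to[0,1)$ by $T(y)=y+a_j$ on $I_j$, where
\[
(I_1,I_2,I_3)=\bigl([0,1-\alpha),\,[1-\alpha,1-\alpha^2),\,[1-\alpha^2,1)\bigr),\qquad(a_1,a_2,a_3)=(\alpha,\alpha^2,\alpha^2-1).
\]
The closure of $\Omega=\bigcap_rT^r([0,1))$ is a Cantor set. This example is due to Boshernitzan and Kornfeld~\cite{bk}; see also~\cite[Section~2]{bt}.

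\begin{lemma}\label{lem:two}
No exact-arithmetic algorithm decides solvability for all two-agent instances with durations in $\Q(\alpha)$ and real motion data.
\end{lemma}
\begin{proof}
Fix a transcendental $c\in(0,1)$. We write a program with one register $x$, and put $y=c+x$. It searches the tree of iterated preimages of $c$ depth-first, in the manner of Sipser~\cite{sipser}. Besides the accepting location, it has locations $1,\dots,4$, and it starts at $1$.
\begin{itemize}
\item At location $j\le3$: if $y\in T(I_j)$, subtract $a_j$ and go to $1$. If $y\in[0,1)\setminus T(I_j)$, go to $j+1$.
\item At location $4$: if $y\in I_j$, add $a_j$ and go to $j+1$. If $x=0$, the program may instead accept.
\end{itemize}
Each condition on $y$ is a finite union of intervals with algebraic endpoints. As $y$ is always transcendental, we may use one instruction for the closure of each interval.

The map $T$ has no periodic point, because $1,\alpha,\alpha^2$ are independent over $\Q$. So the root is the only node of the tree with $x=0$. The search reaches location $4$ at the root exactly when the tree is finite. The tree branches finitely, so this happens exactly when $c\notin\Omega$. Let $\mathcal I_c$ be the instance given by Lemma~\ref{lem:prog}. Its combinatorial data do not depend on $c$, and its real data are affine functions of $c$ with algebraic coefficients.

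The Cantor set $\overline\Omega$ is uncountable, so we can choose a transcendental $c\in\overline\Omega$. Each $T^r([0,1))$ is a finite union of intervals with algebraic endpoints, so $c\in\Omega$. Thus $\mathcal I_c$ is unsolvable.

Suppose an algorithm halts on $\mathcal I_c$. Each of the finitely many numbers it computes is the value at $c$ of a semialgebraic function defined over the real algebraic numbers. Such a function is analytic and has locally constant sign away from finitely many algebraic points. Hence there is an open interval $J\ni c$, with rational endpoints, on which all these functions are defined and analytic, and on which every comparison and root count has the same outcome. An integer combination of the functions either vanishes identically on $J$ or has only algebraic zeros there. So the integer relations are also the same at every transcendental $c'\in J$. The algorithm therefore gives the same answer on $\mathcal I_{c'}$ as on $\mathcal I_c$. Since $\overline\Omega$ is nowhere dense, some such $c'$ lies outside it, and $\mathcal I_{c'}$ is solvable. One of the two answers is wrong.
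\end{proof}

\begin{thm}\label{thm:dich}
Let $k\ge2$ and $\rho\ge1$. There is an exact-arithmetic algorithm that is complete for all instances with $k$ agents and rank at most $\rho$ if and only if $(k-1)(\rho-1)\le1$. In that case CBS+NDC is such an algorithm, and it is optimal.
\end{thm}
\begin{proof}
If $(k-1)(\rho-1)\le1$, apply \eqref{eq:D} and Theorem~\ref{thm:main}. Otherwise either $k\ge3$ and $\rho\ge2$, or $k=2$ and $\rho\ge3$. The second case is Lemma~\ref{lem:two}. In the first, add $k-3$ distant agents, each with a single wait of duration $L$, to the instances of Lemma~\ref{lem:three}. On these algebraic inputs a Turing machine can simulate any exact-arithmetic algorithm, so none is complete.
\end{proof}

\section{Conclusion}

The near-duplicate cutoff is a stopping rule for CBS with fixed real action durations. In exact arithmetic, it extends optimality and completeness from \MQ{} to every instance of drift dimension at most one, and to every non-critical instance of any dimension. Among classes defined by agent count and duration rank, CBS+NDC is complete whenever any exact-arithmetic algorithm is.

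These results concern termination. The cutoffs are far too large to give a practical test of unsolvability, and we report no experiments. The impossibility proofs use directed edges and variable-speed motions. The two-agent proof also uses one transcendental parameter, so it does not settle decidability for two agents with algebraic input of rank three or more.

\end{document}
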